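# How Much Can Robust Training Help Machine Unlearning? Tight Bounds for the Worst-Case Forget Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training prepares a model for unlearning by making it accurate on the retain set, whichever $f\le n/2$ of the $n$ training samples are later removed. We score a training algorithm by its excess retain loss on the worst forget set, divided by the least such loss of any model on the same data. Ordinary empirical risk minimization has ratio at most $n/f$ for all losses that are bounded below. For smooth strongly convex losses with condition number $\kappa$, and a starting point that is not exponentially bad, we show that the best ratio attainable with $Q\ge\mathrm{poly}(n,\kappa)$ training queries and $T\le\kappa/2$ steps of gradient fine-tuning is

$$\Theta\left(1+\min\left\{\sqrt\kappa,\ \frac{\kappa}{T},\ \frac{f}{\ln Q}\ln\Big(1+\frac{n\ln Q}{f^2}\Big)\right\}\right).$$

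For large $\kappa$ and no fine-tuning, improving on $n/f$ by any constant factor takes $\exp(\Omega(f^2/n))$ queries. When $n/f$ is a fixed prime power, it cannot be done in polynomial time unless NP = RP, even if the losses are given as programs. We also prove planted-clique hardness for the $\ell_1$ loss.

## 1. Introduction

Deployed models outlive the validity of their training data. Users withdraw consent, licenses expire, and labels turn out to be wrong. Machine unlearning aims to remove such data at a lower cost than training again (Cao and Yang, 2015; Bourtoule et al., 2021). A common method is to fine-tune on the remaining data (Neel et al., 2021), and its cost depends on the model it starts from. This raises the question of how much can be gained by anticipating deletions during training.

Allouah et al. (2024) proposed to train for the worst-case retain set. Their algorithm, TrimGrad, descends along trimmed means of the gradients. For smooth Polyak-Łojasiewicz (PL) losses, it has excess retain loss $O(\frac fn\zeta_\star^2/\mu)$, where $\zeta_\star$ measures the heterogeneity of the retain data. Allouah et al. (2025) extended the approach to certified unlearning. An error of this order is unavoidable on some datasets (Allouah et al., 2023), but it can be far above what is possible on the dataset at hand. Recent lower bounds for unlearning concern statistical utility or memory (Regehr et al., 2026; Radić et al., 2026), and do not address this gap.

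The best model for a given dataset solves a minimax regret problem. The algorithm of Agarwal and Zhang (2022) for such problems has cost linear in the number of scenarios, which here is $\binom nf$. For centrally symmetric scenario sets, optimizing the central scenario gives a 2-approximation (Kasperski and Zieliński, 2006; Conde, 2012), but forget sets with $f<n/2$ lack this symmetry. Hardness is known for other scenario sets. Wasserstein regret is NP-hard to evaluate (Fiechtner and Blanchet, 2025), and regret for linear programs with interval costs is hard to approximate within 1.028 under the unique games conjecture (arXiv:2612.24935). To our knowledge, the approximability of training for the worst-case retain set has not been determined.

**Contributions.** We determine it up to absolute constants for smooth strongly convex losses, jointly in $n$, $f$, the condition number, the training budget and the number of fine-tuning steps (Theorem 4). The main ingredient is a lower bound for all randomized training algorithms, on datasets that satisfy the assumptions of Allouah et al. (2024) for every forget set. For large $\kappa$ it shows that the ratio $n/f$ of naive training is optimal, including its constant, until the budget reaches $\exp(\Omega(f^2/n))$. For larger budgets, an algorithm that rehearses random deletions matches the bound. Two further results give conditional hardness when the losses are explicit.

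## 2. Problem Statement

A dataset is a list of losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$, each bounded below, with average $\mathcal L$. Fix $1\le f\le n/2$. A *forget set* is a subset $F\subseteq[n]$ of size $f$. Its retain loss and excess retain loss are

$$\mathcal L_F(\theta):=\frac1{n-f}\sum_{i\notin F}\ell_i(\theta),\qquad \mathcal E_F(\theta):=\mathcal L_F(\theta)-\inf\mathcal L_F .$$

We write

$$\mathcal E(\theta):=\max_F\mathcal E_F(\theta),\qquad \mathcal E_\star:=\inf_\theta\mathcal E(\theta).$$

For $L$-smooth losses, let $\mathrm{GD}_F^T(\theta)$ be the result of $T$ gradient steps of size $1/L$ on $\mathcal L_F$, started at $\theta$. Put $\mathcal E^{(T)}(\theta):=\max_F\mathcal E_F(\mathrm{GD}_F^T(\theta))$. In the terminology of Allouah et al. (2024), this is the least $\varepsilon$ for which fine-tuning from $\theta$ achieves $(\varepsilon,T)$-approximate retraining for every forget set.

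**Definition 1** (Approximation ratio). *A training algorithm has ratio $\rho$ after $T$ steps, on a class of datasets, if on each of them its output satisfies $\mathcal E^{(T)}(\hat\theta)\le\rho\,\mathcal E_\star$ with probability at least $2/3$. When $T$ is not mentioned, $T=0$.*

A *query* is a point $\theta$, and its answer consists of all $n$ values $\ell_i(\theta)$ and all $n$ gradients. Algorithms may be randomized, know the problem parameters, and have unlimited memory and computation between queries.

Definition 1 protects against every forget set. If the forget set is promised to contain all outliers, an error below $\mathcal E_\star$ is possible, and TrimGrad can be much better than naive training.

**Worst-case loss and worst-case excess loss.** Allouah et al. (2024, Section 3) pose robust training as minimizing $\max_F\mathcal L_F$, and assert that solving this problem yields approximate retraining to the same accuracy. However, worst-case loss and worst-case regret can have different minimizers (Agarwal and Zhang, 2022). Here the discrepancy is unbounded.

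**Proposition 1.** *Let $f<n/2$ and $\kappa\ge1$. There are one-dimensional quadratic losses with curvatures in $[2,2\kappa]$ such that $\mathcal E_\star\le1$, while the minimizer of $\max_F\mathcal L_F$ and the limit of TrimGrad both have $\mathcal E\ge\kappa f/n-1$.*

This is consistent with their convergence theorem, whose proof requires a heterogeneity condition that the offending retain set violates for large $\kappa$.

## 3. Robust Training with Rehearse

Minimizing $\mathcal E$ directly requires the optimal values of $\binom nf$ retain losses. Algorithm 1 estimates them for a random sample of forget sets, and minimizes the largest excess loss over that sample.

> **Algorithm 1** Rehearse
>
> **Input:** forget size $f$, number of rehearsals $N$, number of steps $K$.
>
> 1. Draw forget sets $F_1,\dots,F_N$ independently and uniformly.
> 2. For each $j$, set $v_j=\mathcal L_{F_j}(\mathrm{GD}^K_{F_j}(0))$.
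> 3. Set $\theta_0=0$. For $k=0,\dots,K-1$, let $\theta_{k+1}$ minimize
> $$\max_j\big\{\mathcal L_{F_j}(\theta_k)-v_j+\langle\nabla\mathcal L_{F_j}(\theta_k),\theta-\theta_k\rangle\big\}+\tfrac L2\|\theta-\theta_k\|^2 .$$
> 4. Return $\theta_K$.

Restricting to a subset of scenarios is standard in regret minimization (Aissi et al., 2009), and step 3 is the gradient method for minimax problems (Nesterov, 2018, Section 2.3). What we need to determine is the number of rehearsals. The answer depends on how much they overlap the true forget set. Throughout,

$$m:=f^2/n$$

denotes the expected overlap of two random forget sets.

## 4. Theoretical Analysis

We give two upper bounds and then a lower bound that matches them. All proofs are in Appendix A.

**Standard assumptions.** We use the following where indicated.

**Assumption 1.** *Every $\ell_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$.*

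**Assumption 2.** *The starting point satisfies $\mathcal E(0)\le2^n\mathcal E_\star$.*

Assumption 1 implies the PL inequality for every retain loss. Assumption 2 serves only to absorb optimization error into the ratio. We begin with naive training.

**Theorem 1.** *Let $\mathcal L(\hat\theta)\le\inf\mathcal L+\eta$. Then $\mathcal E(\hat\theta)\le\frac nf(\mathcal E_\star+\eta)$. Under Assumption 1, for every $T\ge0$,*

$$\mathcal E^{(T)}(\hat\theta)\le\min\Big\{\frac nf,\ 11\sqrt\kappa,\ \frac{5\kappa}T\Big\}(\mathcal E_\star+\eta).$$

The first bound needs neither convexity nor smoothness. In particular, for $L$-smooth $\mu$-PL retain losses, exact naive training followed by $\lceil\kappa\ln(n/f)\rceil$ fine-tuning steps is as good as the best possible trained model. A larger training budget improves the ratio as follows.

**Theorem 2.** *Let Assumption 1 hold, let $t\in[m,f]$ be an integer, and let $N=\lceil16n^4(t/m)^{2t}\rceil$. Rehearse makes at most $(N+1)(K+1)$ queries, and with probability at least $1-e^{-2n}$ its output satisfies*

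$$\mathcal E(\hat\theta)\le\frac{8f}{t}\Big(\mathcal E_\star+e^{-K/\kappa}\mathcal E(0)\Big).$$

This cost is exponential in $t$, and the next theorem shows that it has to be.

**Theorem 3.** *Let $\lambda\in(f/n,1)$, $t=\lambda f$, $\beta\in(0,1/4]$ and $\kappa\ge1+\beta^{-2}$. For every training algorithm making at most $Q$ queries, there is a dataset in dimension $n$ that satisfies Assumptions 1 and 2, has*

$$\mathcal E_\star\le f\big(\lambda(1-\lambda)+\beta\big),$$

*and on which, with probability at least $1-(Q+1)e^{-m}(em/t)^t$, the output satisfies*

$$\mathcal E^{(T)}(\hat\theta)\ge f\Big(1-\lambda-\beta-\frac{5T}{\beta\kappa}\Big)\qquad\text{for all }T\ge0 .$$

*This remains true if a query may also request the exact minimizer of any weighted average of the losses.*

These datasets satisfy the heterogeneity assumption of Allouah et al. (2024),

$$\frac1{n-f}\sum_{i\notin F}\|\nabla\ell_i(\theta)\|^2\le\zeta_\star^2+P\|\nabla\mathcal L_F(\theta)\|^2, \tag{1}$$

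with $P=1$ and the same $\zeta_\star$ for every $F$. Restricting attention to forget sets that satisfy (1) therefore does not avoid the bound.

The construction hides a forget set $G$ whose removal moves the minimizer far. A model can insure against this deletion cheaply, but only if it is correlated with $G$, and uncorrelated queries reveal nothing about $G$. Hiding a set in this way is familiar from submodular optimization (Svitkina and Fleischer, 2011).

**Corollary 1.** *Let $\delta\in(0,1)$ and $\kappa\ge1+(16n/(\delta f))^2$. Under Assumptions 1 and 2 and in dimension $n$, an algorithm with ratio $(1-\delta)n/f$ needs $Q+1\ge\frac23\exp\big(\delta^2f^2/(12n)\big)$.*

Thus, when a fixed fraction of the data may be deleted and $\kappa$ is a large constant, no algorithm with subexponentially many queries has an asymptotically better ratio than naive training. Combining the three theorems gives the whole trade-off.

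**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $Q\ge(n\kappa)^C$ and $0\le T\le\kappa/2$. On datasets of arbitrary dimension satisfying Assumptions 1 and 2, the best ratio after $T$ steps attainable with $Q$ training queries is, up to absolute constant factors,*

$$1+\min\left\{\sqrt\kappa,\ \frac\kappa T,\ \frac f{\ln Q}\ln\Big(1+\frac{n\ln Q}{f^2}\Big)\right\}.$$

For example, take $\kappa=n$, $T=0$ and $Q=n^{2C}$. The best ratio is $\Theta(n/f)$ for $f\ge\sqrt{n\ln n}$, and it is $\Theta_c(f)$ for $f\le n^c$ with $c<1/2$ fixed.

## 5. Explicit Losses

A training algorithm usually has the code of its loss function, which a query lower bound does not take into account. The threshold $n/f$ survives this access. The proof uses the method of Dobzinski and Vondrák (2012), who turned oracle lower bounds for submodular functions into computational ones with list-decodable codes.

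**Theorem 5.** *Fix a prime power $q$ and a rational $\delta\in(0,1)$, and let $\kappa=1+(16q/\delta)^2$. Consider datasets with $d=n=qf$ that satisfy Assumptions 1 and 2, each given by a polynomial-time program that answers rational queries exactly. Unless NP = RP, no randomized polynomial-time algorithm has ratio $(1-\delta)n/f$ on them.*

Hardness also arises for the loss $\ell_i(\theta)=\|\theta-z_i\|_1$, for which naive training is the coordinate-wise median. This loss is convex but does not satisfy Assumption 1. In the planted clique problem, one must find a clique planted on $f$ random vertices of a uniformly random graph on $d$ vertices. It is conjectured that polynomial time does not suffice when $f=\lceil d^c\rceil$ and $c<1/2$.

**Theorem 6.** *Fix $c\in(0,1/2)$, and let $n=2d$ and $f=\lceil d^c\rceil$. Suppose that a randomized polynomial-time algorithm has ratio $\sqrt f/\ln n$ for the $\ell_1$ loss with data $z_i\in\{-1,1\}^d$. Then a planted clique of size $f$ can be found in polynomial time with probability at least $2/3-o(1)$.*

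## 6. Conclusion

Against the worst forget set, robust training can improve the excess retain loss of naive training by a factor of at most $n/f$. For smooth strongly convex losses, Theorem 4 gives the price of guaranteeing any part of this improvement, paid either in training queries or in fine-tuning steps. Two questions remain. Our bounds for $T>0$ concern gradient fine-tuning, and other unlearning procedures may behave differently. For the $\ell_1$ loss, there is a polynomial gap between Theorem 6 and the upper bound $n/f$.

## A. Standard Facts and Proofs

### A.1. Standard facts

Let $1_F$ be the indicator vector of $F$. The convex hull of the indicators of all forget sets is

$$X:=\Big\{x\in[0,1]^n:\ \sum_i x_i=f\Big\}.$$

Every $x\in X$ has $\|x\|^2\le f$.

**(F1)** If $g$ is $L$-smooth, then $\|\nabla g\|^2\le2L(g-\inf g)$, and a gradient step of size $1/L$ does not increase $g$. If $g$ is also $\mu$-PL, the step multiplies $g-\inf g$ by at most $1-\mu/L$ (Karimi et al., 2016). If $g$ is convex and $L$-smooth with minimizer $\theta^*$, then $T$ steps from $\theta$ leave an error of at most $L\|\theta-\theta^*\|^2/(2T)$ (Beck and Teboulle, 2009, Theorem 3.1).

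**(F2)** If $\phi$ is continuous and $\gamma$-strongly convex on $X$, then $\theta\mapsto\max_{x\in X}\{\langle x,\theta\rangle-\phi(x)\}$ is convex and $1/\gamma$-smooth, and its gradient is the maximizer (Nesterov, 2005, Theorem 1).

**(F3)** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence, for fixed $x\in X$, a uniform forget set $G$ and $t>m$, the Chernoff bound gives

$$\Pr\big(\langle x,1_G\rangle\ge t\big)\le e^{-m}(em/t)^t. \tag{2}$$

For $t=(1+a)m$ with $0<a\le1$, the right side is at most $e^{-a^2m/3}$.

**(F4)** For a fixed prime power $q$ and fixed $a>0$, there are codes $\mathrm{Enc}:\{0,1\}^v\to[q]^f$ with $v\le f\le\mathrm{poly}(v)$ and polynomial-time encoding, such that one can list in polynomial time all messages whose encoding agrees with a given word in at least $(1/q+a)f$ positions (Guruswami and Sudan, 2000).

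**(F5)** If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then NP = RP (Valiant and Vazirani, 1986).

### A.2. Proofs

**Proof of Proposition 1.** Let $\ell_i(\theta)=\kappa\theta^2$ for $i\le f$, and $\ell_i(\theta)=(\theta-1)^2+\kappa$ for $i>f$. At $\theta=0$ each loss is within 1 of its minimum, so $\mathcal E_\star\le1$.

We have $\max_F\mathcal L_F(\theta)\ge\mathcal L_{[f]}(\theta)=(\theta-1)^2+\kappa$, and every loss equals $\kappa$ at $\theta=1$. So 1 is the unique minimizer of $\max_F\mathcal L_F$. TrimGrad discards the $f$ largest and $f$ smallest gradients and averages the rest. Since $n-f$ gradients equal $2(\theta-1)$, so does this average, and TrimGrad with step $1/(2\kappa)$ converges to 1.

Finally, for $F$ disjoint from $[f]$, we have $\mathcal E_F(1)\ge\mathcal L_F(1)-\mathcal L_F(0)\ge\kappa f/(n-f)-1$. ∎

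Both upper bounds use the following lemma, an asymmetric form of the midpoint argument of Kasperski and Zieliński (2006) and Conde (2012).

**Lemma 1.** *For models $\hat\theta$ and $\theta$, define the affine function*

$$h(x):=\mathcal E(\theta)+\frac1{n-f}\sum_i(1-x_i)\big(\ell_i(\hat\theta)-\ell_i(\theta)\big).$$

*Then $\mathcal E_F(\hat\theta)\le h(1_F)\le\mathcal E_F(\hat\theta)+\mathcal E(\theta)$ for every $F$. Moreover, let $G$ be a forget set, let $\lambda\in(0,1)$, and let $x\in X$ have $x_i\ge\lambda$ on $G$ and $x_i\le1-\lambda$ outside $G$. Then $\mathcal E_G(\hat\theta)\le h(x)/\lambda$.*

*Proof.* The first claim follows from $h(1_F)=\mathcal E_F(\hat\theta)+\mathcal E(\theta)-\mathcal E_F(\theta)$. It implies $h\ge0$ on $X$. The conditions on $x$ give $x':=(x-\lambda1_G)/(1-\lambda)\in X$. Therefore $h(x)=\lambda h(1_G)+(1-\lambda)h(x')\ge\lambda\mathcal E_G(\hat\theta)$. ∎

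**Proof of Theorem 1.** Fix any $\theta$ and put $\varepsilon=\mathcal E(\theta)$. It suffices to prove the bounds with $\varepsilon$ in place of $\mathcal E_\star$.

The point $x=\frac fn\mathbf 1$ satisfies the conditions of Lemma 1 with $\lambda=f/n$, for every $G$. Also $h(x)=\varepsilon+\mathcal L(\hat\theta)-\mathcal L(\theta)\le\varepsilon+\eta$. This gives the factor $n/f$.

Now let Assumption 1 hold. Since $\mathcal L$ is the average of all the $\mathcal L_F$,

$$\mathcal L(\theta)-\inf\mathcal L\le\mathcal E(\theta). \tag{3}$$

Strong convexity then gives $\|\hat\theta-\theta\|\le\sqrt{2/\mu}\,(\sqrt\varepsilon+\sqrt\eta)$. By (F1), $\nabla\mathcal L(\theta)$ and every $\nabla\mathcal L_F(\theta)$ have norm at most $\sqrt{2L\varepsilon}$. Their inner products with $\hat\theta-\theta$ are therefore at most $\Gamma:=3\sqrt\kappa(\varepsilon+\eta)$ in absolute value.

The numbers $B_i:=\ell_i(\hat\theta)-\ell_i(\theta)-\langle\nabla\ell_i(\theta),\hat\theta-\theta\rangle$ are nonnegative, and their average over $[n]$ is at most $\eta+\Gamma$. Their average over a retain set is at most twice this. Hence

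$$\mathcal E_F(\hat\theta)\le\varepsilon+\Gamma+2(\eta+\Gamma)\le11\sqrt\kappa\,(\varepsilon+\eta).$$

Fine-tuning preserves both bounds.

Finally, the minimizer of $\mathcal L_F$ is within $\sqrt{2\varepsilon/\mu}$ of $\theta$. Its squared distance to $\hat\theta$ is thus at most $\frac2\mu(2\sqrt\varepsilon+\sqrt\eta)^2\le10(\varepsilon+\eta)/\mu$. The last part of (F1) gives the factor $5\kappa/T$. ∎

**Proof of Theorem 2.** *Step 1: the probability of a large overlap.* Fix $G$, and let $p=\Pr(|F\cap G|\ge t)$ for uniform $F$. Then $p\ge\binom ft\binom{n-f}{f-t}/\binom nf$. We use $e^{aH(b/a)}/(a+1)\le\binom ab\le e^{aH(b/a)}$, where $H$ is the binary entropy, together with $(f+1)(n-f+1)\le n^2$. This gives

$$\ln\frac1{n^2p}\le t\ln\frac tm+2(f-t)\ln\frac{f-t}{f-m}+(n-2f+t)\ln\frac{n-2f+t}{n-2f+m}.$$

The second term is nonpositive. The third is at most $t\ln(t/m)$ by the log-sum inequality. So $p\ge n^{-2}(m/t)^{2t}$ and $Np\ge16n^2$.

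*Step 2: every forget set is covered.* Let $J_G=\{j:|F_j\cap G|\ge t\}$. Conditionally on $|F_j\cap G|=k$, the vectors $1_{F_j}$ and $1_G$ agree at coordinate $i$ with probability $k/f$ if $i\in G$, and with probability $1-\frac{f-k}{n-f}\ge k/f$ otherwise. The number of $j\in J_G$ that agree with $G$ at $i$ is therefore binomial, with mean at least $Npt/f\ge32n$.

By Chernoff bounds, this number is below $Npt/(2f)$ with probability at most $e^{-4n}$, and $|J_G|>2Np$ with probability at most $e^{-4n}$. The probability that any of these events occurs, over all $i$ and $G$, is at most $2^n(n+1)e^{-4n}\le e^{-2n}$.

Suppose none occurs. For every $G$, the average of $1_{F_j}$ over $j\in J_G$ satisfies the conditions of Lemma 1 with $\lambda=t/(4f)$. Taking the infimum over $\theta$ in that lemma gives

$$\mathcal E(\hat\theta)\le\frac{4f}t\Big(\mathcal E_\star+\max_j\mathcal E_{F_j}(\hat\theta)\Big)\qquad\text{for every }\hat\theta. \tag{4}$$

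*Step 3: optimization.* Put $\eta=e^{-K/\kappa}\mathcal E(0)$ and $g=\max_j(\mathcal L_{F_j}-v_j)$. By (F1), $0\le v_j-\inf\mathcal L_{F_j}\le\eta$, so $\max_j\mathcal E_{F_j}-\eta\le g\le\mathcal E$. Smoothness and strong convexity of the $\mathcal L_{F_j}$ give

$$g(\theta_{k+1})\le\min_\theta\Big\{g(\theta)+\frac{L-\mu}2\|\theta-\theta_k\|^2\Big\}.$$

Take $\theta=(1-1/\kappa)\theta_k+\theta^*/\kappa$, where $\theta^*$ minimizes $g$. Since $g$ is $\mu$-strongly convex, the quadratic terms cancel, and $g(\theta_{k+1})\le(1-1/\kappa)g(\theta_k)+g(\theta^*)/\kappa$. Hence $g(\theta_K)\le\mathcal E_\star+\eta$ and $\max_j\mathcal E_{F_j}(\theta_K)\le\mathcal E_\star+2\eta$. Substituting in (4) proves the bound. The algorithm makes at most $N(K+1)+K$ queries. ∎

**Proof of Theorem 3.** *Step 1: the datasets.* Let $\gamma=1/(\beta(\kappa-1))$, so that $\gamma\le\beta$. For a forget set $G$, define

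$$\Psi_0(\theta)=\max_{x\in X}\Big\{\langle x,\theta\rangle+\frac\gamma2(f-\|x\|^2)\Big\},$$

$$\Psi_G(\theta)=\max_{x\in X}\Big\{\langle x,\theta\rangle+\frac\gamma2(f-\|x\|^2)-(\langle x,1_G\rangle-t)_+\Big\}.$$

With $[\theta]_i$ denoting the $i$-th coordinate, the dataset $\mathcal S_G$ has losses

$$\ell_i(\theta)=\Psi_G(\theta)+\frac\beta2\|\theta\|^2-\langle\mathbf 1,\theta\rangle+(n-f)[\theta]_i .$$

The reference dataset $\mathcal S_0$ uses $\Psi_0$ in place of $\Psi_G$. By (F2), Assumption 1 holds with $\mu=\beta$ and $L=\beta+1/\gamma=\beta\kappa$. The retain losses of $\mathcal S_G$ are

$$\mathcal L_F(\theta)=\Psi_G(\theta)+\frac\beta2\|\theta\|^2-\langle1_F,\theta\rangle .$$

For $i\notin F$ we have $\nabla\ell_i-\nabla\mathcal L_F=(n-f)e_i-1_{[n]\setminus F}$. Thus (1) holds with $P=1$ and $\zeta_\star^2=(n-f)(n-f-1)$.

*Step 2: a good model exists.* Let $k=|F\cap G|$. Choosing $x=1_F$ in the definition of $\Psi_G$ gives

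$$\mathcal L_F(\theta)\ge\frac\beta2\|\theta\|^2-(k-t)_+\qquad\text{for all }\theta. \tag{5}$$

For $s\in[0,1]$ and every real $a$, we have $sa-(a-t)_+\le st$. Hence $\Psi_G(s1_G)\le st+\gamma f/2$, and

$$\mathcal L_F(s1_G)\le s(t-k)+\beta f. \tag{6}$$

Together, (5) and (6) give $\mathcal E_F(s1_G)\le\max\{st,(1-s)(f-t)\}+\beta f$. Taking $s=1-\lambda$ proves the bound on $\mathcal E_\star$.

*Step 3: blind points.* Let $x(\theta)=\nabla\Psi_0(\theta)\in X$, which does not depend on $G$. Call $\theta$ *blind* if $\langle x(\theta),1_G\rangle<t$. Blind points form an open set. On this set $\Psi_G=\Psi_0$, because the subtracted term is nonnegative and vanishes at the maximizer $x(\theta)$. So $\mathcal S_G$ and $\mathcal S_0$ give the same answers at blind points.

The origin is blind, since $x(0)=\frac fn\mathbf 1$ and $m<t$. Consequently $\nabla\mathcal L(0)=x(0)-\frac fn\mathbf 1=0$. Theorem 1 now gives $\mathcal E(0)\le\frac nf\mathcal E_\star$, which verifies Assumption 2.

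*Step 4: blind points are bad initializations.* If $\theta$ is blind, then $\mathcal L_G(\theta)\ge\Psi_0(\theta)-\langle1_G,\theta\rangle\ge0$. On the other hand, (6) with $s=1$ gives $\inf\mathcal L_G\le-f(1-\lambda-\beta)$.

To bound the progress of fine-tuning, put $y(\theta)=\mathcal L_G(\theta)+f$. By (5), $y(\theta)\ge\frac\beta2\|\theta\|^2$. Since $\nabla\Psi_G(\theta)\in X$, at every $\theta$ we have

$$\|\nabla\mathcal L_G(\theta)\|^2\le2\|\nabla\Psi_G(\theta)-1_G\|^2+2\beta^2\|\theta\|^2\le4f+4\beta y(\theta).$$

By convexity, a gradient step from $\theta$ to $\theta'$ lowers $y$ by at most $\|\nabla\mathcal L_G(\theta)\|^2/L$. Thus

$$y(\theta')\ge\Big(1-\frac4\kappa\Big)y(\theta)-\frac{4f}{\beta\kappa}.$$

Recall that $\kappa>4$ and $\beta\le1/4$. If $y(\theta)\ge b$ for some $b\le f$, it follows that $y(\theta')\ge b-5f/(\beta\kappa)$. A blind point has $y\ge f$, so by induction

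$$\mathcal E^{(T)}(\theta)\ge f\Big(1-\lambda-\beta-\frac{5T}{\beta\kappa}\Big)\qquad\text{for every blind }\theta. \tag{7}$$

*Step 5: the output is blind.* Fix the random bits of the algorithm and run it on $\mathcal S_0$. Record each query point, each minimizer returned for a weighted average, and the output. These are at most $Q+1$ points, none depending on $G$. For uniform $G$, (2) shows that all are blind with probability at least $1-(Q+1)e^{-m}(em/t)^t$.

In that event the run on $\mathcal S_G$ is identical. For point queries this is Step 3. A blind minimizer of a weighted average of $\mathcal S_0$ is stationary for the same average of $\mathcal S_G$, so it is also the unique minimizer there. The output on $\mathcal S_G$ is therefore blind, and (7) applies. Averaging over the random bits shows that some fixed $G$ attains the stated probability. ∎

**Proof of Corollary 1.** Let $\alpha=f/n$, $\lambda=(1+\delta/2)\alpha\le3/4$ and $\beta=\delta\alpha/16$. Put $\beta'=\beta/(1-\lambda)$, so that $\beta'\le\delta\alpha/4\le\delta/8$. Then

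$$\frac{1-\lambda-\beta}{\lambda(1-\lambda)+\beta}=\frac{1-\beta'}{\lambda+\beta'}\ge\frac{1-\delta/8}{\alpha(1+3\delta/4)}>(1-\delta)\frac nf. \tag{8}$$

By Theorem 3 and (F3), on some dataset the ratio $(1-\delta)n/f$ is achieved with probability at most $(Q+1)e^{-\delta^2m/12}$. ∎

**Proof of Theorem 4.** Put $u=(\ln Q)/m$, $\tau=(\ln Q)/\ln(1+u)$ and $M=\min\{\sqrt\kappa,\kappa/T,f/\tau\}$. We must show that the best ratio is $\Theta(1+M)$. The inequalities $\frac u{1+u}\le\ln(1+u)\le\frac u{\sqrt{1+u}}$ give

$$\sqrt{1+u}\le\tau/m\le1+u. \tag{9}$$

*Upper bound.* Let $K=\lceil n\kappa\rceil$, so that $e^{-K/\kappa}\mathcal E(0)\le\mathcal E_\star$ by Assumption 2. By (3) and Theorem 1, $K$ gradient steps on $\mathcal L$ give ratio $2\min\{f/m,11\sqrt\kappa,5\kappa/T\}$. This is $O(M)$ unless $M=f/\tau$ and $\tau>16m$, which we now assume.

Since $m\ge1/n$, for large $C$ we have $\ln(1+u)\le\ln n+\ln(1+\ln Q)\le\frac1{16}\ln Q$. So $\tau\ge16$, and the integer $t=\min\{f,\lfloor\tau/8\rfloor\}$ satisfies $t\ge\min\{f,\tau/16\}\ge m$. By (9),

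$$(t/m)^{2t}\le(1+u)^{\tau/4}=Q^{1/4}.$$

Rehearse therefore makes $O(n^5\kappa Q^{1/4})$ queries, which is at most $Q$ for large $C$. By Theorem 2 its ratio is at most $16f/t=O(1+M)$, and fine-tuning does not increase it.

*Lower bound.* Suppose first that $M\le80$. Take $\ell_i(\theta)=\frac\mu2(\theta-z_i)^2$, with real $z_i$ that sum to zero and are not all equal. Then $\mathcal E_\star>0$, and Assumption 2 holds by Theorem 1. Since $T\le\kappa/2$, every $\theta$ has $\mathcal E^{(T)}(\theta)=(1-1/\kappa)^{2T}\mathcal E(\theta)\ge\mathcal E_\star/4$.

If $M>80$, apply Theorem 3 with $t=4\tau$ and $\beta=20/M$. Its hypotheses hold, because $f/n<\lambda\le4/M$, $\beta<1/4$ and $\beta^{-2}\le\kappa/400\le\kappa-1$. By (9),

$$(em/t)^t\le(1+u)^{-2\tau}=Q^{-2}.$$

Also $5T/(\beta\kappa)\le1/4$. So $\mathcal E_\star\le24f/M$, while $\mathcal E^{(T)}(\hat\theta)\ge f/4$ except with probability at most $(Q+1)/Q^2<2/3$. The ratio is at least $M/96$. ∎

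**Proof of Theorem 5.** Let $\Phi$ be a formula on $v$ variables, padded so that its size is polynomial in $v$. Take the code of (F4) with $a=\delta/(2q^2)$. Identify $[n]$ with $[f]\times[q]$, and associate with each assignment $\sigma$ the forget set $G_\sigma=\{(j,\mathrm{Enc}(\sigma)_j):j\in[f]\}$. Use the parameters of Corollary 1, so that $t=(1+\delta/2)f/q$.

*Decoding.* Given a rational $x\in X$, we can list in polynomial time all $\sigma$ with $\langle x,1_{G_\sigma}\rangle\ge t$. To do so, define probability distributions on $[q]$ by

$$p_j(b)=\frac1q\Big(1+x_{j,b}-\frac1q\sum_{b'}x_{j,b'}\Big).$$

Draw a word whose $j$-th symbol has law $p_j$, by applying all $f$ inverse distribution functions to one common uniform variable. This word takes at most $fq$ values, and we can enumerate them. If $\langle x,1_{G_\sigma}\rangle\ge t$, its expected agreement with $\mathrm{Enc}(\sigma)$ is

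$$\frac1q\Big(f+\langle x,1_{G_\sigma}\rangle-\frac fq\Big)\ge\Big(\frac1q+a\Big)f .$$

So list decoding all the enumerated words finds $\sigma$.

*The program.* On input $\theta$, compute $x(\theta)$ and decode it. If a listed assignment $\sigma$ satisfies $\Phi$, answer as $\mathcal S_{G_\sigma}$. Otherwise answer as $\mathcal S_0$. The maximizations involved are convex quadratic programs with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1980).

Suppose that $\sigma$ is the only satisfying assignment. The program then computes $\mathcal S_{G_\sigma}$ everywhere: either $\sigma$ is listed, or $\theta$ is blind and the two datasets agree there. By (7) and (8), a model $\hat\theta$ with $\mathcal E(\hat\theta)\le(1-\delta)\frac nf\mathcal E_\star$ is not blind. Decoding $x(\hat\theta)$ therefore finds $\sigma$, and (F5) applies. ∎

**Proof of Theorem 6.** Asymptotics are as $d\to\infty$. For a matrix $Y$, write $Y(I,J)$ for the sum of its entries in $I\times J$. Let $G$ be the planted clique. Let $A^0$ and $A$ be the $\pm1$ adjacency matrices before and after planting, both with diagonal $+1$.

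*Step 1: the dataset.* Put $b=2\lceil4\sqrt{f\ln d}\rceil$. Given $A$, draw a $d\times d$ sign matrix $B$ with independent columns, column $j$ being uniform subject to having sum $b-A([d],j)$. This sum has the right parity, and it is feasible under (E2) below. The samples are the rows of the matrix $Z$ obtained by stacking $A$ on $B$. Every column of $Z$ sums to $b$.

The following hold with probability $1-o(1)$.

- **(E1)** For all $I,J\subseteq[d]$, $|A^0(I,J)|\le5\sqrt{|I||J|w\ln d}$, where $w=\max\{|I|,|J|\}$.
- **(E2)** Every column sum of $A$ is $O(\sqrt{d\ln d})$, and every vertex outside $G$ has at most $0.6f$ neighbors in $G$.
- **(E3)** For all $I,J$ of size at most $f$, $|B(I,J)|\le3f\sqrt{f\ln d}$.

For (E1), the diagonal contributes at most $\sqrt{|I||J|}$. The rest is a sum of independent signs whose squared coefficients total at most $2|I||J|$. It exceeds $4\sqrt{|I||J|w\ln d}$ in absolute value with probability at most $2d^{-4w}$, and there are at most $d^{2w}$ nonempty pairs for each $w$. Event (E2) follows from Hoeffding's inequality and a union bound. Given (E2), the mean of $B(I,J)$ in (E3) is $O(f^2\sqrt{\ln d/d})=o(f\sqrt{f\ln d})$. By (F3), a deviation of $f\sqrt{6f\ln d}$ has probability at most $2d^{-3f}$, and there are at most $d^{2f}$ nonempty pairs.

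Assume these events, and let $Z^0$ be $A^0$ stacked on $B$. Then

$$|Z^0(F,J)|\le fb\qquad\text{for every forget set }F\text{ and every }|J|\le f. \tag{10}$$

*Step 2: a good model exists.* Clipping a model to $[-1,1]^d$ increases no loss, so write $\theta=\mathbf 1-2s$ with $s\in[0,1]^d$. Let $a_j=Z(F,j)$. The retained entries of column $j$ sum to $b-a_j$, and $|y-z|=1-yz$ for $y\in[-1,1]$ and $z=\pm1$. Hence

$$R_F(s):=\frac{n-f}2\,\mathcal E_F(\theta)=\sum_j\big[(a_j-b)_+-s_j(a_j-b)\big],$$

and every summand is nonnegative. In particular,

$$R_F(1_G)=\sum_{j\notin G}(a_j-b)_++\sum_{j\in G}(b-a_j)_+ .$$

In columns outside $G$ we have $Z=Z^0$. By (10), fewer than $f$ of them have $a_j>b$, and the first sum is at most $fb$. Since $Z\ge Z^0$ entrywise, (10) bounds the second sum by $2fb$. So $\max_FR_F(1_G)\le3fb$.

*Step 3: an approximate model locates the clique.* Let $\rho=\sqrt f/\ln n$. With probability at least $2/3$, the algorithm's output $\hat s$ satisfies $\max_FR_F(\hat s)\le3\rho fb=o(f^2)$. Put $U=\{j:\hat s_j\ge1/2\}$.

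Take $F$ to be the rows of $A$ indexed by $G$. Each $j\in G\setminus U$ contributes at least $(f-b)/2$ to $R_F(\hat s)$, so $|G\setminus U|=o(f)$. Next take $F$ uniform. Then $\mathbb E\,a_j=bf/n\le b/2$, so $\mathbb E\,R_F(\hat s)\ge\frac b2\sum_j\hat s_j$. This gives $|U|\le12\rho f$.

*Step 4: recovery.* For any $V\subseteq U$, only $o(f)$ columns have $|A^0(V,j)|\ge f/4$. Indeed, if $r\le f$ of them share a sign, (E1) gives $rf/4\le60\rho f\sqrt{r\ln d}$, so $r=O(f/\ln d)$.

Now $A(U,j)=A^0(U,j)$ for $j\notin G$, and $A(U,j)=|U\cap G|+A^0(U\setminus G,j)$ for $j\in G$. Applying the preceding bound to $V=U$ and $V=U\setminus G$ shows that $W=\{j:A(U,j)\ge f/2\}$ differs from $G$ in $o(f)$ vertices. By (E2), $G$ is exactly the set of vertices with at least $0.8f$ neighbors in $W$. All of these steps take polynomial time. ∎
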